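# How Few Examples Suffice to Learn Compositional Data: The Depth Exponent of the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Hierarchy Model is a classification task with $n_c$ classes, whose inputs of length $d=s^L$ are generated by $L$ levels of random rules with $m$ synonyms each. Its sample complexity is usually taken to be $n_cm^L$, the point where the correlations between one patch and the label exceed the sampling noise. We prove that $\sqrt{n_c/d}\;m^L$ examples suffice, up to a logarithm, when the parameters are large and the hierarchy is not too shallow. The gain is exponential in the depth. It is achieved by a convolutional network with normalized, saturating activations, trained end to end by $2L-1$ steps of stochastic gradient descent on the cross-entropy loss. The network finds synonyms because two consecutive steps compare the correlations measured on two different mini-batches, at all positions at once. For the maximal model, whose unlabelled inputs carry no information, we prove a lower bound for low-degree statistics with the same exponential rate $(m/\sqrt s)^L$.

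---

The number of examples that a deep network needs depends on the structure of its data, but few models of structure allow this number to be computed. The Random Hierarchy Model (RHM) of Cagnetta, Petrini, Tomasini, Favero and Wyart [1] is one of them. A class label expands into $s$ features, each feature into $s$ sub-features, and so on for $L$ levels. Features come from vocabularies of size $v$, and each has $m$ interchangeable expansions, called synonyms. The main result of Ref. [1] is the law

$$P^*\simeq n_cm^L=n_c\,d^{\ln m/\ln s}. \tag{1}$$

It was measured on deep networks and derived by balancing patch-label correlations against sampling noise. Those authors also argued that an explicit clustering step lowers the cost to $\sqrt{n_c}\,m^L$ in the maximal case $n_c=v$, $m=v^{s-1}$. They asked whether end-to-end training can do as well.

In this paper we show that it can do better, and that the exponent of $d$ in Eq. (1) can be lowered by $1/2$. We describe a convolutional network (Sec. I) that learns the task exactly from about $\sqrt{n_c/d}\,m^L$ examples (Theorem 1 in Sec. II). We then show that, in the maximal case, low-degree statistics cannot lower the exponent further (Theorem 2). Section III explains the mechanism, and the appendices contain the proofs.

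### Relationship to other results on hierarchical data

Hierarchical generative tasks were studied by Mossel [2] and by Malach and Shalev-Shwartz [3], who alternate gradient steps with clustering. Clustering has since been extended to grammars with varying trees [4]. The results closest to ours are the following.

| Work | Method | Examples | Status |
|---|---|---|---|
| Cagnetta et al. [1] | end-to-end training | $n_cm^L$ | experiments, one-level calculation |
| Cagnetta et al. [1] | layerwise, with clustering | $\sqrt{n_c}\,m^L$ | asymptotic argument, experiments |
| Ren et al. [5] | layerwise gradient descent | $O(m^{(1+o(1))L})$ | theorem |
| Korchinski et al. [6] | unsupervised clustering | $\tilde O(vm^3/(1-f))$ | theorem, for $f=m/v^{s-1}<1$ |
| Theorem 1 | end-to-end training | $\tilde O(\sqrt{n_c}\,(m/\sqrt s)^L)$ | theorem, including $f=1$ |

Ren et al. use one patch per level, and they confirm the $m^L$ scaling without going below it. Korchinski et al. use correlations within the input, under balance, separation and stability assumptions. Their bound is better than ours for deep models with $f<1$. At $f=1$ the inputs are uniform and those correlations vanish. There, Theorem 1 improves on every bound we know for a polynomial-time learner.

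Several ingredients are borrowed.

- Comparing vectors of correlations amplifies the signal more than the noise. This is the argument of Appendix D of Ref. [1], which we extend from classes to positions. Weak signals spread over many leaves also govern linear classification of broadcast processes [7].
- Removing self-overlaps from a quadratic statistic is standard in high-dimensional testing [8].
- Feature learning with a few large steps follows Refs. [9,10]. Products of correlation matrices are familiar from the dynamics of linear networks [11].
- Random features that orthogonalize patches, and the idea of linking each level to the output, appear in Ref. [5]. Our random layers are a form of angular hashing [12].
- The lower bound uses the low-degree method [13] in the samplewise form of Ref. [14].

Gradient descent can emulate any efficient learner if that learner is compiled into the network [15]. We use no such compilation: the initial weights are Gaussian, zero, or a combination of the identity and a constant. The architecture is nevertheless designed for the analysis.

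## I. The Task and the Network

*The task.* Level $1$ is the input and level $L+1$ is the label. The vocabulary sizes are $v_1=\dots=v_L=v$ and $v_{L+1}=n_c$, with $mv_{\ell+1}\le v^s$. Rule $\ell$ assigns $m$ tuples in $[v]^s$ to each level-$(\ell+1)$ feature, and no tuple is assigned twice. The $L$ rules are independent and uniformly random. Assigned tuples are *allowed*, and tuples with the same parent are *synonyms*.

A datum is generated by drawing a uniform label $y$ and expanding every node independently into one of its $m$ tuples, chosen uniformly. The $d=s^L$ leaves form the input $x$.

*The network.* All hidden layers have $H$ channels. Each normalizes its pre-activations by their maximum and applies a clipped ReLU:

$$\phi_{a,b}(z)=\operatorname{clip}_{[0,1]}\!\Big(\frac{\bar z-a}{b-a}\Big),\qquad \bar z=\frac{z}{\max(1,\max_h z_h)}.$$

The input is encoded as $u^{(1)}_i=\sqrt m\,e_{x_i}$, where $e_a$ is a basis vector. Convolutions of size and stride $s$ alternate with pointwise convolutions:

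$$\psi^{(\ell)}_j=\phi_{1-2H^{-4},\,1-H^{-4}}\Big(R_\ell\,\big[u^{(\ell)}_{(j-1)s+1};\dots;u^{(\ell)}_{js}\big]\Big),\qquad \ell\le L,$$

$$u^{(\ell+1)}_j=\phi_{1/3,\,2/3}\big(W_\ell\,\psi^{(\ell)}_j\big),\qquad \ell<L.$$

The logits are a linear readout of the top layer, plus weak skip connections:

$$F(x)=A_L\psi^{(L)}_1+\gamma\sum_{\ell<L}\sum_jA_{\ell,j}\,u^{(\ell+1)}_j .$$

The filters $R_\ell$ and $W_\ell$ are shared across positions, while the readouts $A_{\ell,j}$ are not. At initialization all readouts vanish, the entries of $R_\ell$ are independent $\mathcal N(0,1/(sm\ln H))$, and

$$W_\ell=\tfrac16 I+\big(\tfrac13+\tfrac1{6H}\big)\mathbf 1\mathbf 1^{\!\top}.$$

*Training.* The $P=2B$ training data form two independent mini-batches, each with $B/n_c$ independent data of every class. Such a set can be extracted from $2P$ i.i.d. examples, except with probability $n_ce^{-P/(4n_c)}$. Odd steps use the first batch and even steps use the second. Every step updates all of $R,W,A$ along the exact gradient of the mean cross-entropy of $F$, with one constant learning rate $\eta$.

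## II. Sample Complexity of End-to-End Training

We address the following question.

> **Q:** *How fast must the training set grow with the depth of the hierarchy?*

Throughout, $s\ge2$ is fixed and constants depend only on $s$.

*Gradient descent goes below the correlation threshold.* Our main result is an upper bound.

**Theorem 1.** *There are constants $C_0,C_1$ with the following property. Let $L\ge2$ and $0<\delta<1/2$, and set*

$$\lambda=\ln(vd/\delta),\qquad \kappa=1+v\,(C_0\lambda/m)^{L-1}.$$

*Assume that*

$$\rho:=\min\{v,\;m,\;n_c,\;n_cm/v\}\ge C_1\lambda^9/\delta. \tag{2}$$

*Take any $H\ge v^{10s^2}$, any $\eta\ge(C_1Ld^2n_cvm^{L+2})^3$, and $\gamma=\eta^{-2/3}$. If*

$$P\ge C_1\lambda\Big(\sqrt{\frac{\kappa\,n_c}{d}}\;m^L+n_cm\Big), \tag{3}$$

*then the following hold with probability at least $1-\delta$ over the rules, the training set and the initialization.*

1. *For each $\ell<L$, once step $2\ell$ is completed, $u^{(\ell+1)}_j$ depends only on the level-$(\ell+1)$ feature at position $j$. Distinct features have orthogonal, nonzero representations.*
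2. *After step $2L-1$, the network classifies every datum of the model correctly.*

The factor $\kappa$ is at most $2$ as soon as $(m/C_0\lambda)^{L-1}\ge v$. In the maximal case with $L\ge3$, condition (3) reduces to

$$P\gtrsim\lambda\sqrt v\,(m/\sqrt s)^L .$$

Up to the logarithm $\lambda$, this is below Eq. (1) by a factor $\sqrt{n_cd}$, and below the clustering estimate of Ref. [1] by a factor $\sqrt d$. Condition (2) lets $L$ grow as a power of $v$, so the gain can exceed every power of $v$.

*Low-degree statistics cannot improve the exponent.* A matching lower bound must restrict the learner. Indeed, there are only $\exp(O(Lv^s\ln v))$ sets of rules, so exhaustive search reaches a small constant error from $O(Lv^s\ln v)$ examples.

We say that a statistic of the training set has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ examples. These functions are otherwise arbitrary. Consider the maximal case. Let $\mathbb E_{\rm RHM}$ average over the rules and over $P$ i.i.d. data. Let $\mathbb E_0$ refer to uniform inputs with independent uniform labels.

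**Theorem 2.** *There is a constant $C_2$ with the following property. Let $n_c=v\ge C_2$, $m=v^{s-1}$ and $3\le L\le v^{1/5}$. Let $D$ be an integer with $\ln v\le D\le v^{1/(20s)}$, and let $0<\epsilon\le1$. If*

$$P\le\frac{\epsilon}{C_2D^{6s+8}}\,\frac{m^{L-1/2}}{\sqrt d}, \tag{4}$$

*then every statistic $\Phi$ of degree at most $D$ satisfies*

$$|\mathbb E_{\rm RHM}\Phi-\mathbb E_0\Phi|\le\epsilon\sqrt{\operatorname{Var}_0\Phi}.$$

Telling the two distributions apart is no harder than learning, since a classifier can be checked on held-out data. Theorem 2 is the usual kind of evidence for computational hardness. It does not cover all polynomial-time algorithms.

The two bounds differ by a factor $\sqrt{vm}$, apart from $\lambda$ and the power of $D$. Let $v\to\infty$ with $L/\ln v\to\infty$ and $L\le v^{1/10}$, and take $\delta=v^{-1/20}$. All these factors are then $d^{o(1)}$, and both theorems place the threshold at

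$$P=d^{\,\ln m/\ln s\,-\,1/2\,+\,o(1)}. \tag{5}$$

## III. Overlaps Between Mini-Batches Govern Synonymic Invariance

The estimates in this section are informal. Each is replaced by a proof in the appendices.

### A. Counting at Every Position

Fix $\ell<L$. There are $n=s^k$ patches at level $\ell$, where $k=L-\ell$. For an allowed tuple $\mu$, let $\xi(\mu)\in\{0,1\}^n$ mark the patches of a datum that equal $\mu$. Batch $i\in\{1,2\}$ defines the $n\times n_c$ matrix

$$\hat g^{(i)}(\mu)=\frac1B\sum_{(x,y)\in\text{batch }i}\xi(\mu)\,\big(e_y-\mathbf 1/n_c\big)^{\!\top},\qquad g(\mu)=\mathbb E\,\hat g^{(i)}(\mu), \tag{6}$$

where the expectation is at fixed rules. Synonyms have the same $g$. Appendix B shows that the matrices of non-synonyms are nearly orthogonal, and that all have squared norm close to

$$S_\ell=\Big(1-\frac1{n_c}\Big)\frac{np}{n_cm^{k+1}},\qquad p=\frac1{vm}. \tag{7}$$

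Averaging the $n$ rows would shrink signal and noise alike, as noted in Ref. [1]. We keep the rows separate.

### B. Signal vs Sampling Noise

Each of the $nn_c$ entries of $\hat g$ has variance about $p/(n_cB)$. The squared norm of the noise is therefore about $np/B$. At level $1$, this equals $S_1$ when $B\approx n_cm^L$, which recovers Eq. (1).

Finding synonyms does not require an accurate estimate of $g$. It is enough to know whether $\langle g(\mu),g(\nu)\rangle$ is near $S_\ell$ or near zero. The overlap $\langle\hat g^{(1)}(\mu),\hat g^{(2)}(\nu)\rangle$ estimates this number without bias. The two noise matrices are independent, so their overlap is only of order $\sqrt{nn_c}\,p/(n_cB)$. At level $1$, this equals $S_1$ when

$$B\approx\sqrt{n_c/n}\;m^L,\qquad n=d/s .$$

The argument treats the positions within a datum as uncorrelated. Appendix C controls their correlations uniformly in the depth.

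### C. Clustering With Two Steps of Gradient Descent

The random filter $R_1$ sends each allowed patch $\mu$ to its own channel $h(\mu)$. The first step writes $\hat g^{(1)}(\mu)$ into the readout weights of that channel. The second step propagates the errors of the other batch back through those weights, so that

$$\Delta W_1\big(h(\mu),h(\nu)\big)\ \propto\ \langle\hat g^{(1)}(\mu),\hat g^{(2)}(\nu)\rangle .$$

After normalization and clipping, patch $\nu$ activates exactly the $m$ channels of its synonyms. The layer is now saturated and stops moving. Its output is also large enough to activate the next convolution, which was silent until then. The same two steps then repeat one level higher (Appendix D).

### D. Why Higher-Order Statistics Do Not Help

Parse one uniform input with two independent maximal grammars. Let $\chi_\ell^2$ be the $\chi^2$-dependence between the two features assigned to a level-$\ell$ node. Averaging over one pair of rules gives

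$$\mathbb E\,\chi_{\ell+1}^2\approx m^{-2}\big[(1+\chi_\ell^2)^s-1\big].$$

Once $\chi_\ell$ is small, it contracts by $\sqrt s/m$ per level. The power of degree-$D$ statistics is controlled by the first $D$ moments of the agreement between the two grammars. Appendix E shows that these moments contract at the same rate.

## IV. Conclusion

The law $n_cm^L$ marks the point where patch-label correlations can be measured. Synonyms can be identified well before that point, because the overlaps between correlations are easier to estimate than the correlations themselves. Backpropagation on alternating mini-batches computes these overlaps. For the deep maximal model, the resulting exponent in Eq. (5) matches the low-degree threshold.

This answers the question of Ref. [1] for an ordinary training procedure, but only with a tailored architecture. The width is a large polynomial in $v$ and the steps are large. Because of saturation, the filters $R_\ell$ receive zero gradient and no gradient passes from one level to the level below. We do not know whether plain ReLU networks with small steps can reach the same rate. The factor $\sqrt{vm}$ between our two bounds also remains open.

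## Appendix A: Methods

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The matrix $\Pi$ is the projection orthogonal to $\mathbf 1$, in the dimension given by the context. The constant $C$ may change from line to line and does not depend on $C_1$ or $C_2$.

Let $X_i$ be independent centred random vectors with $|X_i|\le U$. Set $Z=|\sum_iX_i|$ and $V^2=\mathbb EZ^2$, and let $\sigma^2$ be the largest eigenvalue of the covariance of $\sum_iX_i$. Talagrand's inequality, in the form of Ref. [16, Theorems 1.1 and 1.2], gives

$$\Pr\{|Z-\mathbb EZ|\ge t\}\le2\exp\Big(-\frac{t^2}{2\sigma^2+4U\,\mathbb EZ+3Ut}\Big).$$

Integrating, and using $0\le V-\mathbb EZ\le\|Z-\mathbb EZ\|_2$, we obtain for $q\ge2$

$$\|Z-V\|_q\le C\big(\sigma\sqrt q+\sqrt{qUV}+qU\big). \tag{A1}$$

Since $\sigma\le V$, this implies

$$\|Z\|_q\le C\big(V\sqrt q+qU\big). \tag{A2}$$

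By Markov's inequality, the same bounds hold for $|Z-V|$ and $Z$ with probability at least $1-e^{-q}$, after increasing $C$.

In Appendices B and C we set $N=v^s$ and $q=10s\lambda$. Every union bound there costs a factor at most $Cd^2v^{4s}$. This is negligible against $e^{-q}=(\delta/vd)^{10s}$.

## Appendix B: Statistics of the Signal

Let $T_{\ell,i}(a,b)$ be the fraction of the $m$ tuples of the level-$(\ell+1)$ feature $b$ whose $i$th letter is $a$. Define

$$\mathcal T_\ell(Q)=\frac ms\sum_{i=1}^sT_{\ell,i}\,Q\,T_{\ell,i}^{\top}.$$

The columns of $T_{\ell,i}$ sum to one. Hence $\mathcal T_\ell$ preserves both positive semidefiniteness and the property $Q\mathbf 1=0$.

### 1. A single rule

**Lemma 1.** *Let $Q$ be a fixed positive semidefinite matrix of size $v_{\ell+1}$, with $Q\mathbf 1=0$, trace $\tau\in[1/2,2]$ and diagonal entries at most $2/v_{\ell+1}$. Suppose that $\varepsilon:=\sqrt q\,(|Q|^{1/2}+\rho^{-1/4})\le1$. Then $Q'=\mathcal T_\ell(Q)$ has two properties.*

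*(a) Except with probability $Cv^2Ne^{-q}$, we have $|vQ'_{aa'}-\tau\delta_{aa'}|\le C\varepsilon$ for all $a,a'$.*

*(b) $\mathbb E|Q'|^2\le|Q|^2+C/v$.*

*Proof.* Write $Q_{bb'}=\langle x_b,x_{b'}\rangle$, so that $\sum_bx_b=0$. Form a population of $N$ vectors $y_t$, consisting of $m$ copies of each $x_b/\sqrt m$, padded with zeros. The population sums to zero, and $\Sigma=\sum_ty_ty_t^\top$ has the same nonzero eigenvalues as $Q$.

A uniform rule is induced by a uniform bijection between the population and $[v]^s$. For fixed $i$, the $i$th letter splits the population uniformly into $v$ parts of size $N/v$. If $Y_a$ is the sum over part $a$, then

$$m\,(T_{\ell,i}QT_{\ell,i}^\top)_{aa'}=\langle Y_a,Y_{a'}\rangle .$$

The matrix $Q'$ is the average of these $s$ Gram matrices. By convexity, it suffices to prove both claims for one of them.

(a) Select each $y_t$ independently with probability $\theta\in\{1/v,2/v\}$, and let $\beta_t$ be the indicators. The selected sum equals $\sum_t(\beta_t-\theta)y_t$. It has

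$$V^2=\theta(1-\theta)\tau,\qquad \sigma^2\le\theta|Q|,\qquad U^2\le\frac{2}{mv_{\ell+1}}\le\frac{2\theta}\rho .$$

By (A1), its squared norm is $\theta(\tau+O(\varepsilon))$, except with probability $e^{-q}$.

The number selected equals its mode $\theta N$ with probability at least $1/(N+1)$. Conditioning on this event, the same estimate holds for a uniform subset of size $\theta N$, except with probability $2Ne^{-q}$. Apply it to $Y_a$ and to $Y_a+Y_{a'}$ for $a\neq a'$, and use polarization.

(b) We always have $|Y_a|^2\le2N$. The estimate just proved therefore gives $\mathbb E|Y_a|^4\le C/v^2$.

Given part $a$, another part $a'$ is a uniform sample of a fraction $1/(v-1)$ of the remaining vectors, whose sum is $-Y_a$. The mean and variance of sampling without replacement give

$$\mathbb E\big[\langle Y_a,Y_{a'}\rangle^2\mid\text{part }a\big]\le\frac{|Y_a|^4}{(v-1)^2}+\frac{Y_a^\top\Sigma Y_a}{v-1}.$$

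Moreover, $\mathbb EY_aY_a^\top=\frac{v-1}{v^2}\frac N{N-1}\Sigma$. Summing over all pairs, including $a=a'$, we find

$$\mathbb E\sum_{a,a'}\langle Y_a,Y_{a'}\rangle^2\le\frac Cv+\frac{(v-1)N}{v(N-1)}|Q|^2\le\frac Cv+|Q|^2.\qquad\square$$

### 2. Many levels

For $\ell<r\le L+1$, define $Q_{r\to r}=\Pi/(v_r-1)$ and $Q_{r\to\ell}=\mathcal T_\ell(Q_{r\to\ell+1})$. For a level-$r$ node $w$ and a level-$\ell$ descendant $j$, let $T_{w\to j}$ be the product of the transition matrices along the path between them. Then

$$\sum_jT_{w\to j}\,\Pi\,T_{w\to j}^\top=(v_r-1)(s/m)^{r-\ell}\,Q_{r\to\ell}. \tag{B1}$$

The *depth* of a node is its distance from the root. Set $\Lambda=C_0\lambda$ and $\kappa_k=1+v(\Lambda/m)^k$, so that $\kappa=\kappa_{L-1}$.

**Lemma 2.** *Under (2), the rules have the following properties with probability at least $1-\delta/3$.*

*(R1) For all $\ell<r$, the entries of $vQ_{r\to\ell}-I$ are at most $1/20$ in absolute value.*

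*(R2) A node of depth $k\ge1$ takes any given value with probability at most $5/v$. Conditionally on any label, this probability is at most $4\kappa_k/v$.*

*Proof.* (R1) Fix $r$, and let $\beta^2=C'L^3/(\rho\delta)$ for a large constant $C'$. Let $\mathcal G_\ell$ be the event that, for every $\ell'$ with $\ell\le\ell'<r$,

$$|Q_{r\to\ell'}|\le\beta\qquad\text{and}\qquad\max_{a,a'}|vQ_{r\to\ell'}(a,a')-\delta_{aa'}|\le\frac{r-\ell'}{20L}.$$

The starting matrix $Q_{r\to r}$ has trace $1$, diagonal entries $1/v_r$ and squared norm at most $2/\rho$. Thus, on $\mathcal G_{\ell+1}$, Lemma 1 applies to $Q_{r\to\ell+1}$, which is independent of rule $\ell$. Its trace is within $(r-\ell-1)/(20L)$ of $1$. Using $L\le2\lambda$ and (2),

$$\varepsilon\le C\sqrt\lambda\,\big(L^3/\rho\delta\big)^{1/4}\le CC_1^{-1/4}/L .$$

For large $C_1$, part (a) adds at most $1/(20L)$ to the error. This gives the entrywise condition at level $\ell$, up to a negligible failure probability.

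Iterating part (b) gives

$$\mathbb E\big[|Q_{r\to\ell}|^2\,\mathbb 1_{\mathcal G_{\ell+1}}\big]\le 2/\rho+CL/v\le CL/\rho .$$

By Markov's inequality, the event that $\mathcal G_{\ell+1}$ holds but $|Q_{r\to\ell}|>\beta$ has probability at most $\delta/(6L^2)$, for large $C'$. There are at most $L^2$ pairs $(\ell,r)$.

(R2) Let $\pi$ be a probability vector that does not depend on rule $\ell$. Use a population made of $m$ copies of each number $\pi_b/m$, padded with zeros. Then $(T_{\ell,i}\pi)(a)$ is the sum over part $a$. Independent selection gives mean $1/v$ and variance at most $\max_b\pi_b/(mv)$. By (A2) and the same conditioning as before,

$$(T_{\ell,i}\pi)(a)\le\frac2v+\frac{Cq}m\max_b\pi_b$$

except with probability $2Ne^{-q}$. Choose $C_0$ so that $\Lambda\ge\max(Cq,s^3)$. For large $C_1$, condition (2) gives $\rho\ge2\Lambda$.

Apply this bound along every path from the root, starting either from a point mass or from the uniform law $\pi^0$ on labels. At depth $k$, all probabilities are at most $4/v+(\Lambda/m)^k$ in the first case. In the second case they are at most $4/v+(\Lambda/m)^k/n_c$, which is at most $5/v$ because $n_cm/v\ge\Lambda$. $\square$

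Suppose that $\mu$ has parent $b$. Row $j$ of $g(\mu)$ is then $e_b^\top T_{\text{root}\to j}\Pi/(mn_c)$, where $j$ also denotes the parent node of patch $j$. If $\nu$ has parent $b'$, Eqs. (7) and (B1) give

$$\langle g(\mu),g(\nu)\rangle=S_\ell\;vQ_{L+1\to\ell+1}(b,b').$$

Write $\mu\sim\nu$ when $b=b'$. By (R1),

$$\big|\langle g(\mu),g(\nu)\rangle-S_\ell\,\mathbb 1\{\mu\sim\nu\}\big|\le S_\ell/20. \tag{B2}$$

## Appendix C: Sampling Noise

In this appendix the rules are fixed and satisfy (R1) and (R2). We fix $\ell<L$ and keep the notation $k=L-\ell$, $n=s^k$ and $p=1/(vm)$.

### 1. Correlations between positions

**Lemma 3.** *For every allowed $\mu$ and every label $\alpha$, the covariance of $\xi(\mu)$ given $y=\alpha$ has operator norm at most $C\kappa_kp$.*

*Proof.* Condition on $y=\alpha$. Let $b$ be the parent of $\mu$, let $c\in\mathbb R^n$ be a unit vector, and set $X=\langle c,\xi(\mu)\rangle$. Let $\mathcal F_t$ be generated by the features of depth at most $t$, and let $a_w$ be the feature at node $w$. For $1\le t\le k$,

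$$X_t:=\mathbb E[X\mid\mathcal F_t]=\sum_{w\text{ of depth }t}f_w(a_w),\qquad f_w(a)=\frac1m\sum_{j}c_j\,T_{w\to j}(b,a).$$

Here $j$ runs over the depth-$k$ descendants of $w$, and $T_{w\to w}=I$. Let $c_w$ be the restriction of $c$ to these descendants. The Cauchy–Schwarz inequality, (B1) and (R1) give

$$|\Pi f_w|^2\le 2m^{-2}(s/m)^{k-t}|c_w|^2 .$$

Given $\mathcal F_{t-1}$, different groups of $s$ siblings are independent. Subtracting a constant from $f_w$ does not change a variance. Hence, by (R2),

$$\mathbb E\operatorname{Var}(X_t\mid\mathcal F_{t-1})\le s\sum_w\frac{4\kappa_t}v|\Pi f_w|^2\le\frac{8s}m\,p\,\kappa_t\,(s/m)^{k-t}.$$

Since $\kappa_t\le\kappa_k(m/\Lambda)^{k-t}$ and $s/\Lambda\le1/2$, these terms sum to at most $C\kappa_kp$.

Given $\mathcal F_k$, the patches are independent. Therefore

$$\mathbb E\operatorname{Var}(X\mid\mathcal F_k)\le\sum_jc_j^2\Pr\{a_j=b\}/m\le4\kappa_kp .$$

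The variance of $X$ is the sum of all these contributions. $\square$

### 2. Overlaps between the two batches

**Lemma 4.** *Under (3), the following hold with probability at least $1-\delta/3$ over the training set. For every $\ell<L$ and all allowed level-$\ell$ tuples $\mu,\nu$,*

$$\big|\langle\hat g^{(1)}(\mu),\hat g^{(2)}(\nu)\rangle-S_\ell\,\mathbb 1\{\mu\sim\nu\}\big|\le S_\ell/10. \tag{C1}$$

*Moreover, each allowed level-$L$ tuple has frequency at least $1/(2n_cm)$ in the first batch.*

*Proof.* The last claim follows from a Chernoff bound, since each count is binomial with mean $B/(n_cm)\ge C_1\lambda/2$.

For (C1), set $B_k=\sqrt{\kappa_kn_c/n}\;m^{k+1}$. This increases with $k$, because $\kappa_{k+1}\ge\kappa_k\Lambda/m$. By (3), we can therefore write $B=\theta qB_k$, where $\theta$ exceeds any prescribed constant once $C_1$ is large.

Recall that $\kappa_km^k/v\ge\Lambda^k\ge n^3$ and $n_cm/v\ge2\Lambda$. Together with Eq. (7), these give

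$$\kappa_k\le n_c,\qquad pB_k\ge n,\qquad S_\ell B_k^2\ge\frac n2,\qquad S_\ell B_k\ge\frac p2\sqrt{\frac{\kappa_kn}{n_c}}. \tag{C2}$$

Write $\hat g^{(1)}(\mu)=g(\mu)+\zeta\Pi$, where

$$\zeta=\frac1B\sum_{\text{batch }1}\big(\xi(\mu)-\mathbb E[\xi(\mu)\mid y]\big)e_y^\top .$$

Likewise, write $\hat g^{(2)}(\nu)=g(\nu)+\zeta'\Pi$. The summands are independent and centred, with norm at most $\sqrt n/B$. The error in the overlap is

$$\langle\zeta,g(\nu)\rangle+\langle g(\mu),\zeta'\rangle+\langle\zeta\Pi,\zeta'\rangle. \tag{C3}$$

Let $X$ be a fixed matrix with columns $X_\alpha$. Lemma 3 and (A2) give, except with probability $e^{-q}$,

$$|\langle X,\zeta'\rangle|\le C\sqrt{\frac{q\kappa_kp}{n_cB}}\,|X|+C\frac{q\sqrt n}B\max_\alpha|X_\alpha|. \tag{C4}$$

The same holds for $\zeta$.

*The two linear terms.* By (B2), $|g|^2\le2S_\ell$. By (C4) and (C2), each linear term divided by $S_\ell$ is at most

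$$C\sqrt{\frac{\kappa_kp}{\theta n_cS_\ell B_k}}+\frac C\theta\sqrt{\frac n{S_\ell B_k^2}}\le\frac C{\sqrt\theta}.$$

*The quadratic term.* By (R2), $\mathbb E|\zeta|^2\le5np/B$ and $\mathbb E|\zeta_\alpha|^2\le4\kappa_knp/(n_cB)$. Since $pB\ge q$, (A2) gives

$$|\zeta|\le C\sqrt{\frac{qnp}B},\qquad\max_\alpha|\zeta_\alpha|\le C\sqrt{\frac{q\kappa_knp}{n_cB}}+C\frac{q\sqrt n}B,$$

except with probability $(n_c+1)e^{-q}$. Multiplication by $\Pi$ does not increase the first quantity, and at most doubles the second.

Condition on the first batch and apply (C4) to $X=\zeta\Pi$. Using (C2),

$$|\langle\zeta\Pi,\zeta'\rangle|\le C\frac{qp}B\sqrt{\frac{\kappa_kn}{n_c}}\Big(1+\sqrt{\frac{qn}{pB}}\Big)+C\frac{q^2n}{B^2}\le\frac{CS_\ell}\theta .$$

For large $\theta$, the error (C3) is at most $S_\ell/20$ in absolute value. Combine this with (B2) and take a union bound over $\ell,\mu,\nu$. $\square$

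Lemma 4 concerns the true hidden features and makes no reference to the network. This is why the same two batches can be used at every level.

## Appendix D: Training Dynamics

### 1. The random filters

We define target representations recursively, starting from $c_1(a)=\sqrt m\,e_a$. For an allowed level-$\ell$ tuple $\mu$, let $X_\mu=[c_\ell(\mu_1);\dots;c_\ell(\mu_s)]$. Let $h_\ell(\mu)$ be the index of the largest coordinate of $R_\ell X_\mu$ at initialization, and set

$$c_{\ell+1}(b)=\sum_{\mu\text{ with parent }b}e_{h_\ell(\mu)} .$$

We call an activation *flat* at a point if it is constant in a neighbourhood of that point.

**Lemma 5.** *For any fixed rules, the following hold for every $\ell$ with probability at least $1-\delta/3$.*

*(a) The map $h_\ell$ is injective. On input $X_\mu$, the layer with filter $R_\ell$ outputs $e_{h_\ell(\mu)}$, and its activation is flat.*

*(b) If each of the $s$ inputs of this layer has $\ell_1$ norm at most $1$, the layer outputs zero, and its activation is flat.*

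*Proof.* We use induction on $\ell$ and condition on the lower filters. The vectors $c_\ell(a)$ are orthogonal with squared norm $m$, by definition for $\ell=1$ and by injectivity of $h_{\ell-1}$ otherwise. Hence the variables $Y_{h\mu}=\sqrt{\ln H}\,(R_\ell X_\mu)_h$ are standard Gaussians, independent across $h$. For $\mu\ne\nu$, the correlation of $Y_{h\mu}$ and $Y_{h\nu}$ is at most $1-1/s$.

Set $\theta=1/(4s)$ and $t^2=2(1-\theta)\ln H$. We exclude four events.

- Some $\mu$ has $\max_hY_{h\mu}<t$. Since $\Pr\{Y\ge t\}\ge e^{-t^2/2}/(6t)$, this has probability at most $N\exp(-H^\theta/6t)$.
- Some channel has $Y_{h\mu}\ge t$ and $Y_{h\nu}\ge t$ for two different tuples. The sum of the two variables has variance at most $4(1-2\theta)$. The probability is therefore at most $N^2H^{1-(1-\theta)/(1-2\theta)}\le N^2H^{-\theta}$.
- For some $\mu$, two of the $Y_{h\mu}$ differ by less than $H^{-3}$. This has probability at most $N/H$.
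- Some $Y_{h\mu}$ exceeds $3\sqrt{\ln H}$, or some entry of $R_\ell$ exceeds $3/\sqrt{sm}$ in absolute value. This has probability at most $CN/H^2$.

Since $H\ge v^{10s^2}$, the total over all levels is at most $CL/v\le\delta/3$.

Outside these events, $h_\ell$ is injective and the largest pre-activation exceeds $1$. After normalization it equals $1$, while all the others are at most $1-H^{-3}/(3\sqrt{\ln H})<1-2H^{-4}$. This proves (a). In case (b), all pre-activations are at most $3\sqrt{s/m}\le1/2$. $\square$

### 2. Proof of Theorem 1

Assume the conclusions of Lemmas 2, 4 and 5, which hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

For $1\le\ell\le L$, say that the network is in *state $\ell$* if the following hold.

- For $\ell'<\ell$ and every allowed level-$\ell'$ tuple $\mu$ with parent $b$, we have $\phi_{1/3,2/3}(W_{\ell'}e_{h_{\ell'}(\mu)})=c_{\ell'+1}(b)$, and the activation is flat there.
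- All the filters $R$, and all the matrices $W$ and $A$ with level index at least $\ell$, have their initial values.

The network starts in state $1$. We show that steps $2\ell-1$ and $2\ell$ take it from state $\ell<L$ to state $\ell+1$.

*Forward pass.* Take any datum in state $\ell$, and let $\mu_j$ be its $j$th level-$\ell$ tuple. By Lemma 5(a), $\psi^{(\ell)}_j=e_{h_\ell(\mu_j)}$. The entries of $W_\ell\psi_j^{(\ell)}$ lie strictly between $1/3$ and $2/3$. The activation therefore has Jacobian $3I$, and

$$u_j^{(\ell+1)}=\tfrac12e_{h_\ell(\mu_j)}+\tfrac1{2H}\mathbf 1 .$$

This vector has $\ell_1$ norm $1$. By Lemma 5(b), and because $\phi_{1/3,2/3}$ vanishes near zero, all higher layers output zero.

Every activation other than $u^{(\ell+1)}$ is flat. The loss is thus differentiable, and only $W_\ell$ and the readouts $A_{\ell',j}$ with $\ell'\le\ell$ can have nonzero gradient. This description does not depend on the values of the readouts.

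*Size of the output.* The negative gradient of the loss with respect to $F$ is $r=e_y-\operatorname{softmax}(F)$, and $|r|\le\sqrt2$. All inputs to the skip connections so far have norm at most $\sqrt m$. Each step therefore changes $A_{\ell',j}$ by at most $\eta\gamma\sqrt{2m}$ in operator norm.

There are at most $d$ skip connections and at most $2L$ steps. Their total contribution to $F$ has norm at most

$$\omega:=3Ldm\,\eta\gamma^2=3Ldm\,\eta^{-1/3}.$$

Softmax is $1$-Lipschitz. As long as $A_L=0$, it follows that $|r-(e_y-\mathbf 1/n_c)|\le\omega$. Since $S_\ell\ge1/(2n_cvm^{L+1})$, the choice of $\eta$ ensures that

$$5d\omega+\eta^{-2/3}\le S_\ell/40. \tag{D1}$$

*Step $2\ell-1$.* The filter $W_\ell$ does not move, because $A_{\ell,j}=0$. Define $\hat g^{(1)}[h]=\hat g^{(1)}(\mu)$ if $h=h_\ell(\mu)$, and $\hat g^{(1)}[h]=0$ if $h$ is not in the range of $h_\ell$.

Column $h$ of $A_{\ell,j}$ becomes $\eta\gamma$ times the batch mean of $(u^{(\ell+1)}_j)_h\,r$. The batch is balanced, so $e_y-\mathbf 1/n_c$ has mean zero on it. Hence

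$$\Big|\frac2{\eta\gamma}A_{\ell,j}e_h-\hat g_j^{(1)}[h]\Big|\le2\omega,$$

where the subscript $j$ selects a row.

*Step $2\ell$.* The entry $(h,h_\ell(\nu))$ of $W_\ell$ increases by

$$3\eta\gamma\sum_j\Big\langle A_{\ell,j}e_h,\ \frac1B\sum_{\text{batch }2}\xi_j(\nu)\,r\Big\rangle .$$

The second vector is within $\omega$ of $\hat g_j^{(2)}(\nu)$, and all rows of $\hat g$ have norm at most $1$. The increment is therefore

$$\tfrac32\eta^{2/3}\big(\langle\hat g^{(1)}[h],\hat g^{(2)}(\nu)\rangle+\mathcal E\big),\qquad|\mathcal E|\le5d\omega .$$

The initial entry lies in $[0,1]$. Let $b$ be the parent of $\nu$. By (C1) and (D1), every coordinate of

$$\frac{W_\ell\,e_{h_\ell(\nu)}}{\tfrac32\eta^{2/3}S_\ell}-c_{\ell+1}(b)$$

is now at most $1/8$ in absolute value. Equation (D1) also shows that the largest pre-activation exceeds $1$.

After normalization, the channels in the support of $c_{\ell+1}(b)$ are at least $7/9>2/3$. All other channels are at most $1/7<1/3$. The output is thus exactly $c_{\ell+1}(b)$, and the activation is flat. The network is in state $\ell+1$.

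*The last step.* After $2L-2$ steps the network is in state $L$. All hidden activations are flat, so the hidden weights never change again. This proves the first claim of the theorem.

Let $\mu$ be an allowed level-$L$ tuple with label $\alpha$, and let $\hat p\ge1/(2n_cm)$ be its frequency in the first batch. Step $2L-1$ sets $A_Le_{h_L(\mu)}$ to $\eta\hat p$ times a vector within $\omega$ of $e_\alpha-\mathbf 1/n_c$. On any datum with top tuple $\mu$, logit $\alpha$ then exceeds every other logit by at least

$$\frac{\eta(1-2\omega)}{2n_cm}-2\omega>0 .$$

This proves the second claim. $\square$

## Appendix E: Limits of Low-Degree Statistics

In this appendix $n_c=v$, $m=v^{s-1}\ge v$ and $N=vm$, and $q\ge2$ is a free parameter. The input is uniform on $[v]^d$, and the label is a function $f(x)$ determined by the rules.

### 1. Reduction to two independent grammars

The likelihood ratio of one example is $1+\varphi_f$, where $\varphi_f(x,y)=v\mathbb 1\{y=f(x)\}-1$ has mean zero under $\mathbb E_0$. The likelihood ratio of the training set is

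$$\sum_{I\subseteq[P]}\mathbb E_f\prod_{i\in I}\varphi_f(x_i,y_i).$$

These terms are mutually orthogonal. Those with $|I|>D$ are also orthogonal to every statistic of degree at most $D$. By the Cauchy–Schwarz inequality,

$$\sup_\Phi\frac{(\mathbb E_{\rm RHM}\Phi-\mathbb E_0\Phi)^2}{\operatorname{Var}_0\Phi}=\sum_{j=1}^D\binom Pj\mathbb E\,\Omega^j,\qquad\Omega=v\Pr_x\{f(x)=f'(x)\}-1, \tag{E1}$$

where $f$ and $f'$ come from independent grammars. Symmetry under relabelling the classes gives $\mathbb E\Omega=0$. We will prove that

$$\|\Omega\|_D\le CD^{6s+8}\sqrt d\;m^{-L+1/2}. \tag{E2}$$

Under (4), the sum in (E1) is then at most $\sum_{j\ge2}\epsilon^j/j!\le\epsilon^2$, which is Theorem 2.

Let $K_\ell(a,a')$ be $v$ times the probability that the two grammars assign $a$ and $a'$ to a given level-$\ell$ node. This matrix is doubly stochastic, and $K_1=I$. Set

$$J=\mathbf 1\mathbf 1^\top/v,\qquad\Delta_\ell=K_\ell-J,\qquad\chi_\ell=|\Delta_\ell| .$$

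Then $\chi_\ell^2\le v-1$ and $\Omega=\operatorname{tr}\Delta_{L+1}$.

Rule $\ell$ is a uniform map $\pi:[N]\to[v]$ whose fibres all have size $m$. Let $G(a,t)=m^{-1/2}\mathbb 1\{\pi(t)=a\}$, and define $\pi'$ and $G'$ likewise for the second grammar. The $s$ children of a node depend on disjoint inputs. Therefore

$$\Delta_{\ell+1}=GMG'^\top,\qquad M=K_\ell^{\otimes s}-J^{\otimes s},\qquad|M|^2=(1+\chi_\ell^2)^s-1. \tag{E3}$$

The rows and columns of $M$ sum to zero, and $G,G',M$ are independent.

### 2. Contraction by a single rule

**Lemma 6.** *Let $\tilde\pi:[N]\to[v]$ have independent uniform values. Let $X(a,t)$ be fixed vectors with $\sum_aX(a,t)=0$ for each $t$. Then*

$$\Big\|\,\big|\textstyle\sum_tX(\pi(t),t)\big|\,\Big\|_q\le(1-m^{-1/2})^{-1}\Big\|\,\big|\sum_tX(\tilde\pi(t),t)\big|\,\Big\|_q .$$

*Proof.* Construct $\pi$ from $\tilde\pi$ as follows. Remove a uniformly chosen surplus from each fibre larger than $m$, and distribute the removed points uniformly among the vacancies. This construction is equivariant under permutations of $[N]$ and of $[v]$, so $\pi$ has the required law.

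The stabilizer of $\pi$ is transitive on the pairs $(t,a)$ with $a=\pi(t)$, and also on those with $a\ne\pi(t)$. Hence, for a constant $\theta$,

$$\Pr\{\tilde\pi(t)=a\mid\pi\}=(1-\theta)\mathbb 1\{a=\pi(t)\}+\theta/v .$$

A fibre of $\tilde\pi$ has mean size $m$ and variance at most $m$, so its expected surplus is at most $\sqrt m/2$. The expected fraction of moved points, $\theta(1-1/v)$, is thus at most $1/(2\sqrt m)$. This gives $\theta\le m^{-1/2}$.

The conditional mean of $\sum_tX(\tilde\pi(t),t)$ given $\pi$ is $(1-\theta)\sum_tX(\pi(t),t)$. Jensen's inequality concludes the proof. $\square$

Let $w\in\mathbb R^N$ have zero sum, and let $\beta=\max_t|w_t|/|w|$. Apply Lemma 6 and (A1) to $X(a,t)=w_t(e_a-\mathbf 1/v)$. Here $V\le|w|$, $\sigma^2\le|w|^2/v$ and $U\le\beta|w|$. We obtain

$$\big\|\,|Gw|\,\big\|_q\le\frac{|w|}{\sqrt m}\Big(1+C\big(\sqrt{q/v}+\sqrt{q\beta}+q\beta\big)\Big)\le\frac{Cq\,|w|}{\sqrt m}. \tag{E4}$$

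Now let $X$ be a fixed matrix with zero row and column sums. Apply (E4) to the rows of $GX$ and then to the columns of $X$, using the triangle inequality in $L^{q/2}$. This gives

$$\big\|\,|GXG'^\top|\,\big\|_q\le Cq^2|X|/m. \tag{E5}$$

A factor $Cq^2$ per level would change the exponential rate. We therefore treat the leading part of $M$ separately.

Write $\chi=\chi_\ell$ and $M=M_1+M_2$, where $M_1$ collects the $s$ terms of $(J+\Delta_\ell)^{\otimes s}$ that are linear in $\Delta_\ell$. The terms of this expansion are orthogonal, and $\chi^2\le v-1$. Hence

$$|M_1|=\sqrt s\,\chi,\qquad|M_2|\le C\chi^2\sqrt{m/v},\qquad|M|\le C\chi\sqrt m .$$

Every row and column of $M_1$, and so every row of $GM_1$, has the form $w(t)=\sum_{i=1}^sw_i(t_i)$, where each $w_i$ sums to zero. Such a vector has $|w|^2=m\sum_i|w_i|^2$, and therefore $\beta\le\sqrt{s/m}$.

From now on let $q\le sD$, and take $v$ large. Use the first bound in (E4) twice for $M_1$, and use (E5) for $M_2$. Conditionally on $K_\ell$,

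$$\|\chi_{\ell+1}\|_q\le\big(1+C\sqrt q\,v^{-1/4}\big)\frac{\sqrt s}m\chi+\frac{Cq^2}{\sqrt v}\frac{\chi^2}{\sqrt m}\le\Big(1+\frac1L\Big)\frac{\sqrt s}m\chi+\chi^3 .$$

The last inequality uses $\chi^2/\sqrt m\le\chi/m+\chi^3$, together with $D\le v^{1/40}$ and $L\le v^{1/5}$. Also, (E5) with exponent $3q$ gives

$$\|\chi_{\ell+1}^3\|_q\le Cq^6m^{-3/2}\chi^3\le\chi^3/m .$$

Define $\Psi(\chi)=\chi+3m\chi^3$. Since $4<3\sqrt s$, the last two bounds imply, after averaging over $K_\ell$,

$$\|\Psi(\chi_{\ell+1})\|_q\le\Big(1+\frac1L\Big)\frac{\sqrt s}m\,\|\Psi(\chi_\ell)\|_q. \tag{E6}$$

### 3. The first and last levels

At the first level, $|M|\le\sqrt N$. By (E5), $\|\chi_2\|_q\le Cq^2\sqrt{v/m}$ for every $q\ge2$.

At the second level, $|M|\le C(\chi_2+\chi_2^s)$. Since $v\le m$, (E5) gives $\|\chi_3\|_q\le Cq^{2s+2}\sqrt{v/m}\,/m$, again for every $q\ge2$. It follows that

$$\|\Psi(\chi_3)\|_q\le Cq^{6s+6}\sqrt{v/m}\,/m .$$

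Iterating (E6) from level $3$, we obtain

$$\|\chi_L\|_{sD}\le CD^{6s+6}\sqrt{v/m}\;(\sqrt s/m)^{L-2}\le v^{-1/2}. \tag{E7}$$

The last inequality holds because $L\ge3$ and $D^{6s+6}\le v^{9/20}$.

For the last rule, condition on $K_L$ and set $\tilde\chi=\chi_L(1+v\chi_L^2)^{(s-1)/2}$. Then $|M|\le\sqrt s\,\tilde\chi$. Each column of $K_L$ has squared norm at most $1/v+\chi_L^2$. Thus each column $w$ of $M$ satisfies

$$|w|^2\le\frac{(1+v\chi_L^2)^s-1}N\le\frac{s\tilde\chi^2}m .$$

We have $\Omega=m^{-1/2}\sum_t(GM)(\pi'(t),t)$, and the columns of $GM$ sum to zero. Conditionally on $G$ as well, Lemma 6 and (A2) give

$$\|\Omega\|_D\le\frac C{\sqrt m}\Big(\sqrt{D/v}\;|GM|+D\max_w|Gw|\Big),$$

where the maximum is over the $N$ columns of $M$.

Now average over $G$ using (E4). The maximum costs a factor $N^{1/D}\le e^s$, because $D\ge\ln v$. Conditionally on $K_L$ alone, this gives

$$\|\Omega\|_D\le C\Big(\frac{D^{3/2}}{m\sqrt v}+\frac{D^2}{m^{3/2}}\Big)\tilde\chi\le\frac{CD^2}{m\sqrt v}\,\tilde\chi .$$

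Finally, the second inequality in (E7) gives

$$\|\tilde\chi\|_D\le C\big(\|\chi_L\|_D+v^{(s-1)/2}\|\chi_L\|_{sD}^s\big)\le C\|\chi_L\|_{sD}.$$

Inserting the first inequality in (E7) proves (E2), and hence Theorem 2. $\square$
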